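# Linear precoders under a minimum distance criterion: the redundancy needed for maximal robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Manton showed that a linear precoder whose mean square error is unharmed by every unit energy channel of length $L$ must expand $p$ source symbols into at least $pL$ samples. This paper asks what the same guarantee costs when the symbols come from a square QAM constellation and the figure of merit is the received minimum distance. For cyclic prefix systems under a peak energy constraint, the least block length is found to within a factor $1+o(1)$ as $p\to\infty$, uniformly in $L$ and in the constellation size $q$. For fixed $q$ it is asymptotic to $p\max\{1,\,4L\ln q/\ln^2p\}$. For one precoder serving all constellation sizes, it is asymptotic to $pL/\ln p$ when $L/\ln p\to\infty$, and it is exactly $p+L-1$ once $p$ exceeds a constant multiple of $L4^L$. The precoders are obtained by a random construction.

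## 1. Introduction

A transmitter broadcasting to many receivers cannot match its signal to their channels. It may instead seek a precoder which performs as well over every multipath channel as over a flat channel of the same energy. Manton [8] called such precoders maximally robust. He proved that, under a mean square error (MSE) criterion, they need $n\ge pL$ samples to carry $p$ symbols over channels of length $L$.

The MSE enters [8, Section 2.2] as an indication of how far apart codewords appear to a maximum likelihood (ML) detector. This paper asks whether the factor $L$ remains when that distance itself is the figure of merit.

It does not. Let $n^*(p,L,q)$ be the least block length of a precoder which meets the peak energy constraint of [8] and preserves the minimum distance of square $q$-QAM over every unit energy channel of length $L$. The main result is that, as $p\to\infty$, uniformly in $L$ and $q$,

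$$
n^*(p,L,q)=(1+o(1))\,p\,\beta,\qquad 
\beta=\max\left\{1,\ \sup_{0<u\le \ln q}\frac{u}{2L\ln\cosh\frac{\ln p+u}{2L}}\right\}. \tag{1}
$$

For long channels, the factor $L$ is thus divided by $\ln p$ if the constellation is unrestricted, and by $\ln^2p/(4\ln q)$ if it is fixed. Only the block length in (1) is asymptotic; the distance is preserved exactly. It is also proved that $L-1$ padding zeros are all the redundancy needed once $p\ge CL4^L$, for an absolute constant $C$.

The closest earlier work concerns unprecoded transmission. Forney [4] related the error rate of ML sequence detection to the minimum distance, and the worst channels of a given length were studied in [1,7,10]. Two taps cause no loss of distance, but three or more do. Inserting zeros between symbols turns the two tap result into the bound $n^*\le\lceil L/2\rceil(p+1)$, which saves only a factor of two.

Minimum distance precoders for a known channel are studied in [5]. For unknown fading channels, precoders have been designed for diversity and averaged pairwise error probability [14,15], and random rotations have been used to obtain full diversity [13]. Approximately universal codes [9,12] give worst case guarantees in terms of the mutual information of the channel, up to losses which are negligible at high SNR for a fixed block length. The redundancy needed to lose no distance at all does not appear to have been considered.

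The paper is arranged as follows. Section 2 defines distance robust precoders. Section 3 estimates the least mutual information of a channel of length $L$, and Section 4 deduces the lower bound in (1). Section 5 analyses randomly rotated, interleaved copies of Manton's precoder. These are used in Section 6 to prove the upper bound and in Section 7 to treat zero padding. Section 8 is a summary.

## 2. Foundations

### 2.1. Transmission model

The model is the cyclic prefix model of [8], with the unitary Fourier transform absorbed into the precoder. Let $n\ge L$ and let $S$ be the cyclic shift on $\mathbb C^n$. A channel $h\in\mathbb C^L$ acts by

$$h*x=\sum_{k=0}^{L-1}h_kS^kx .$$

The same notation is used for ordinary convolution of sequences on $\mathbb Z$. In both cases $\|h*x\|\le\sqrt L\,\|h\|\,\|x\|$. The transfer function is $H(\zeta)=\sum_kh_k\zeta^k$, and a *unit channel* is one with $\|h\|=1$.

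A precoder is a matrix $P\in\mathbb C^{n\times p}$ satisfying the peak energy constraint $P^HP\preceq I$. When $s\in\mathbb C^p$ is sent, the receiver knows $h$ and observes $h*Ps$ in white Gaussian noise. As in [8], $n$ does not include the prefix.

Throughout, $\lambda=\ln p$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $p\to\infty$ and are uniform in $L$ and $q$, except where $q$ is said to be fixed.

### 2.2. Figure of merit

Each entry of $s$ lies in an $M\times M$ square grid of unit spacing, where $M\ge2$ and $q=M^2$. The difference of two symbols then lies in

$$\mathcal E_M=\{a+\mathrm ib:\ a,b\in\mathbb Z,\ |a|,|b|<M\}.$$

The value $M=q=\infty$ is allowed, and describes a precoder which must serve all constellation sizes at once. Non-zero elements of $\mathcal E_M^p$ are called *errors*. The figure of merit is

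$$d_{\min}(P,h)=\inf\{\|h*Pz\|:\ z\in\mathcal E_M^p,\ z\ne0\}.$$

### 2.3. Distance robust precoders

The energy constraint gives $d_{\min}\le1$ over the flat channel. The counterpart of [8, Definition 3] is therefore the following.

**Definition 1** (Distance robust). A precoder is *distance robust*, for given $L$ and $q$, if $d_{\min}(P,h)\ge1$ for every unit channel $h\in\mathbb C^L$. The least $n$ for which one exists is $n^*=n^*(p,L,q)$.

Manton's precoder [8, Theorem 11 and Section 6] places $L-1$ zeros between consecutive data samples. It satisfies $\|h*Pz\|=\|h\|\,\|z\|$, so $n^*\le pL$. As under the MSE criterion, robustness forces uniform performance.

**Lemma 2.** *If $P$ is distance robust then $P^HP=I$ and $d_{\min}(P,h)=1$ for every unit channel. In particular, $n^*\ge p$.*

**Proof.** Let $w$ be a column of $P$ and let $T$ be the Gram matrix of $w,Sw,\dots,S^{L-1}w$, so that $\|h*w\|^2=h^HTh$. Robustness gives $T-I\succeq0$. The diagonal entries of $T-I$ equal $\|w\|^2-1\le0$, so $T=I$. Hence $\|h*w\|=1$ for every unit channel. Moreover, $I-P^HP$ is positive semidefinite with zero diagonal, and so vanishes. □

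## 3. The worst channel

This section estimates the smallest value, over unit channels, of the mutual information

$$J_h(\sigma)=\frac1{2\pi}\int_0^{2\pi}\ln\bigl(1+\sigma|H(e^{\mathrm i\omega})|^2\bigr)\,d\omega .$$

Define $\Psi(u)=2L\ln\cosh(u/2L)$ for $u\ge0$, and $\Psi(u)=0$ for $-\infty\le u<0$. The denominator in (1) is $\Psi(\lambda+u)$. The function $\Psi$ is convex, and for $u>0$ it has the following elementary properties:

$$\Psi(u)/u\ \text{ is increasing and }\ \Psi(u)/u^2\ \text{ is decreasing}, \tag{2}$$

$$c\min\{u,u^2/L\}\le\Psi(u)\le\min\{u,u^2/4L\}, \tag{3}$$

$$0\le\Psi(u)-u+L\ln4\le2Le^{-u/L}. \tag{4}$$

Also, $\Psi(u)\sim u^2/4L$ as $u/L\to0$. By (2), multiplying $u$ by $1+o(1)$ multiplies $\Psi(u)$ by $1+o(1)$.

The next proof uses classical facts about the Schur algorithm, in the form given by Tao and Thiele [11, Lemmas 2 and 6, Theorem 1]. For $t_k\ge0$ and real $\phi_k$, let $b(\zeta)$ be the upper right entry of

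$$\prod_{k=0}^{L-1}\begin{bmatrix}\cosh t_k&e^{\mathrm i\phi_k}\zeta^k\sinh t_k\\ e^{-\mathrm i\phi_k}\zeta^{-k}\sinh t_k&\cosh t_k\end{bmatrix}. \tag{5}$$

Then $b$ is a polynomial of degree less than $L$, every such polynomial arises in this way, and

$$\frac1{2\pi}\int_0^{2\pi}\ln\bigl(1+|b(e^{\mathrm i\omega})|^2\bigr)\,d\omega=2\sum_k\ln\cosh t_k. \tag{6}$$

**Lemma 3.** *(a) Every unit channel satisfies $J_h(\sigma)\ge\Psi(\ln\sigma)$ for all $\sigma\ge0$.*

*(b) For each $\sigma\ge1/L$, some unit channel satisfies $J_h(\sigma)\le\Psi(\ln(6L\sigma))$.*

**Proof.** (a) Assume $\sigma>1$, the other case being trivial, and represent $b=\sqrt\sigma H$ by (5). At some point of the unit circle $|b|\ge\sqrt\sigma$. There the $k$th factor of (5) has norm $e^{t_k}$, so $\sum t_k\ge\frac12\ln\sigma$. The claim follows from (6) and the convexity of $\ln\cosh$.

(b) Take $\phi_k=0$ and $t_k=t$, where $2Lt=\ln(6L\sigma)$. Then

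$$b(1)^2=\sinh^2(Lt)\ge(6L\sigma-2)/4\ge L\sigma .$$

By the Cauchy–Schwarz inequality, the coefficient vector of $b$ has squared norm at least $\sigma$. Normalise it to obtain $h$. Then (6) gives $J_h(\sigma)\le2L\ln\cosh t$. □

## 4. A necessary condition for distance robustness

The lower bound comes from packing spheres at the output of the channel in Lemma 3(b).

**Lemma 4.** *Let $P$ be distance robust, with $\gamma=n/p\le L$. For every integer $m$ with $2\le m\le M$ and every $0<\varepsilon\le1$,*

$$2\ln\frac m{1+\varepsilon}\le\gamma\,\Psi\!\left(\ln\frac{12\,p\,m^2L}{\varepsilon^2\gamma}\right). \tag{7}$$

**Proof.** Fix a unit channel $h$, define the Hermitian matrix $G$ by $z^HGz=\|h*Pz\|^2$, and put $\sigma=2pm^2/\varepsilon^2$. Let $s$ range over the $m^{2p}$ vectors with entries in the centred $m\times m$ grid, so that $\|s\|^2\le pm^2/2$.

The open balls of radius $1/2$ about the points $G^{1/2}s$ are disjoint. The matrix $A=(I+\sigma G)^{-1/2}$ satisfies $\|A\|\le1$ and $\|AG^{1/2}s\|\le\|s\|/\sqrt\sigma\le\varepsilon/2$. It therefore maps all these balls into a ball of radius $(1+\varepsilon)/2$. Comparing volumes in $\mathbb R^{2p}$ gives

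$$m^{2p}\le(1+\varepsilon)^{2p}\det(I+\sigma G).$$

Let $w_k$ be the squared norm of the $k$th row of the unitary Fourier transform of $P$, so that $\sum w_k=p$. The identity $\det(I+XY)=\det(I+YX)$ and Hadamard's inequality yield

$$2p\ln\frac m{1+\varepsilon}\le\sum_{k=0}^{n-1}\ln\bigl(1+\sigma w_k|H(e^{-2\pi\mathrm ik/n})|^2\bigr).$$

The same holds for each modulated channel $H(e^{\mathrm i\theta}\zeta)$. The average of the right side over $\theta$ is $\sum_kJ_h(\sigma w_k)$, which is at most $nJ_h(\sigma/\gamma)$ by concavity. Since $\sigma/\gamma\ge1/L$, choosing $h$ by Lemma 3(b) proves (7). □

**Theorem 5.** *With $\beta$ as in (1), $n^*\ge(1-o(1))\,p\beta$.*

**Proof.** Put $\gamma=n^*/p$, so that $1\le\gamma\le L$. Taking $m=2$ and $\varepsilon=1/2$ in (7), and using (3), gives $L/\gamma\le C\ln^2(192pL/\gamma)$. Hence $L/\gamma=O(\lambda^2)$.

Now let $0<u\le\ln q$ be finite, and take $m=\lceil e^{u/2}\rceil$ and $\varepsilon=1/\lambda$. Then $2\le m\le M$ and

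$$\max\{u,1\}\le2\ln m\le u+\ln4 .$$

The left side of (7) is at least $(1-2/\lambda)u$. By (2), the right side is at most

$$\gamma\,\Psi(\lambda+u+O(\ln\lambda))=(1+o(1))\,\gamma\,\Psi(\lambda+u),$$

uniformly in $u$. Taking the supremum over $u$ and recalling that $\gamma\ge1$ completes the proof. □

## 5. Interleaved precoders

Call a set of sample positions a *comb* if its distinct elements are at cyclic distance at least $L$. If $x$ is supported on a comb then its first $L$ shifts have disjoint supports, so

$$\|h*x\|=\|h\|\,\|x\|. \tag{8}$$

Manton's precoder occupies one comb. The precoders below occupy $L$ interleaved combs, rotated independently. Errors of norm one are protected exactly by (8), and the random rotations protect all the others.

Given disjoint combs $B_1,B_2,\dots$, let $W$ be the random isometry from $\bigoplus_l\mathbb C^{B_l}$ into $\mathbb C^n$ which applies an independent Haar unitary matrix on each comb. Sparse errors are handled by the usual coherence argument.

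**Lemma 6.** *Suppose each comb has at least $N\ge2$ elements. With probability at least $1-2Ln^2\exp(-N^{1/3}/2)$,*

$$\|h*Wv\|^2\ge\tfrac12\|v\|^2$$

*for every unit channel and every $v$ with at most $N^{1/3}/2L$ non-zero entries.*

**Proof.** Let $w,w'$ be columns of $W$ and let $0<|k|<L$. If the columns belong to the same comb then $w^HS^kw'=0$. Otherwise $w$ is independent of $w'$ and uniform on the unit sphere of a complex space of dimension at least $N$, so

$$\Pr\{|w^HS^kw'|>N^{-1/3}\}\le(1-N^{-2/3})^{N-1}\le\exp(-N^{1/3}/2).$$

If none of these events occurs, expanding the square gives

$$\bigl|\|h*Wv\|^2-\|v\|^2\bigr|\le N^{-1/3}\|h\|_1^2\|v\|_1^2\le\tfrac12\|v\|^2. \qquad\square$$

A large error may divide its energy unevenly among the combs. The next lemma allows each comb to be counted separately.

**Lemma 7.** *Let $g_j\in\ell^2(\mathbb Z)$ be $h$ delayed by $j$ samples. For any finitely supported sequence $\sigma_j\ge0$,*

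$$\ln\det\Bigl(I+\sum_j\sigma_jg_jg_j^H\Bigr)\ge\sum_jJ_h(\sigma_j).$$

**Proof.** Put $A(\tau)=I+\sum_j\min\{\sigma_j,\tau\}g_jg_j^H$. Then $A(\tau)\preceq I+\tau\sum_{j\in\mathbb Z}g_jg_j^H$, and the latter is the convolution operator with symbol $1+\tau|H|^2$. Hence, for all but finitely many $\tau>0$,

$$\frac d{d\tau}\ln\det A(\tau)=\sum_{j:\,\sigma_j>\tau}g_j^HA(\tau)^{-1}g_j\ge\sum_{j:\,\sigma_j>\tau}\frac1{2\pi}\int_0^{2\pi}\frac{|H|^2}{1+\tau|H|^2}\,d\omega .$$

Each term on the right equals $J_h'(\tau)$. Integrate over $\tau>0$. □

**Lemma 8.** *Let $B_1,\dots,B_L\subset\mathbb Z$ be disjoint sets of sizes $N_l\ge1$. Let $x=\sum_lx_l$, where the $x_l$ are independent and $x_l$ is uniform on the sphere of radius $r_l\ge0$ in $\mathbb C^{B_l}$. If $R\ge\max\{1,\|x\|\}$ and $t>0$, then*

$$\Pr\Bigl\{\min_{\|h\|=1}\|h*x\|\le1\Bigr\}\le(CLR)^{3L}\exp\Bigl(9t-\sum_lN_l\,\Psi\Bigl(\ln\frac{tr_l^2}{N_l}\Bigr)\Bigr). \tag{9}$$

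**Proof.** Put $\eta=1/(\sqrt LR)$. Let $\xi_1,\dots,\xi_L$ be independent of each other and of $x$, with $\sqrt{N_l}\,\xi_l$ distributed as the norm of a standard Gaussian vector in $\mathbb C^{N_l}$. Then $x'=\sum\xi_lx_l$ has independent circular Gaussian entries, of variance $r_l^2/N_l$ on $B_l$.

By Stirling's formula, the density of $\xi_l$ is at least $c\sqrt{N_l}$ on $[1,1+N_l^{-1/2}]$. The event that $|\xi_l-1|\le\eta$ for all $l$ therefore has probability at least $(c\eta)^L$. On this event, $\|h*(x'-x)\|\le1$ for every unit channel.

Choose an $\eta$-net of at most $(3/\eta)^{2L}$ unit channels. If $\|h*x\|\le1$ for some unit channel, then $\|h'*x\|\le2$ for some $h'$ in the net, and on the above event $\|h'*x'\|\le3$. By independence, the left side of (9) is at most

$$(c\eta)^{-L}(3/\eta)^{2L}\max_{h'}\Pr\{\|h'*x'\|\le3\}.$$

Markov's inequality and the Gaussian integral give

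$$\Pr\{\|h'*x'\|\le3\}\le e^{9t}\,\mathrm E\,e^{-t\|h'*x'\|^2}=e^{9t}\det\Bigl(I+t\sum_j\mathrm E|x_j'|^2\,g_jg_j^H\Bigr)^{-1},$$

where the $g_j$ are the delays of $h'$. Lemmas 7 and 3(a) finish the proof. □

A standard count is also required. The number of $y\in\mathbb Z[\mathrm i]^D$ with $\|y\|^2\le k$ is at most

$$\min\bigl\{(4D+1)^k,\ \bigl(18(1+k/D)\bigr)^D\bigr\}. \tag{10}$$

For the first bound, write $y$ as a sum of $\lfloor k\rfloor$ terms, each either zero or one of the $4D$ lattice vectors of norm one. For the second, the number is at most

$$e^{\alpha k}\sum_ye^{-\alpha\|y\|^2}\le e^{\alpha k}\bigl(1+\sqrt{\pi/\alpha}\bigr)^{2D},$$

and $\alpha=D/k$ may be chosen.

## 6. Minimally redundant distance robust precoders

A direct union bound based on Lemma 8 does not reach Theorem 5. It counts $(2M-1)^2$ differences per symbol, whereas the packing argument counts $M^2$ points. For QPSK this puts $\ln9$ in place of $\ln4$. The same gap arose in the coin weighing problem of Erdős and Rényi [3], where it was closed by the structured constructions of Lindström [6] and of Cantor and Mills [2].

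Here, several symbols are read as the digits of one larger symbol, for which the gap is negligible. The remaining coordinates of those symbols must still be sent if the precoder is to be isometric. They are delayed by one segment, as in block Markov coding, so that they do not enter the count.

**Theorem 9.** *As $p\to\infty$, uniformly over all $L\ge1$ and all $q=M^2$ with $2\le M\le\infty$,*

$$n^*(p,L,q)=(1+o(1))\,p\beta .$$

**Proof.** By Theorem 5, only the upper bound remains. Fix $0<\delta\le1/4$ and let $p$ be large in terms of $\delta$. Steps 1–4 assume that $L\le\lambda^3$. In this range, (2) and (3) give $\beta\le\max\{1,\lambda/\Psi(\lambda)\}=O(\lambda^2)$.

*Step 1: The precoder.* Let $d$ be the least positive integer with $M^d\ge\lambda$, so that $d=O(\ln\lambda)$. Let $Q$ be a real orthogonal $d\times d$ matrix with first row $(1,M,\dots,M^{d-1})/\nu$, where $\nu$ is the normalising factor. Then $\nu\le2\lambda$. If $d=1$, which includes the case $M=\infty$, then $Q=\nu=1$.

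For a word $a\in\mathbb C^d$, call $y=\sum_iM^{i-1}a_i$ its *head* and call the last $d-1$ entries of $Qa$ its *tail*. If $a\in\mathcal E_M^d$ then

$$y\in\mathcal E_{M^d},\qquad\|a\|^2\le\lambda^3|y|^2. \tag{11}$$

This is trivial for $d=1$. For $d>1$, the inclusion follows by summing a geometric series. If $a\ne0$ then $y\ne0$, because a leading non-zero digit outweighs all lower ones. The inequality follows since $M<\lambda$ and so $\|a\|^2\le2dM^2\le\lambda^3$.

Set

$$K=\lceil\lambda\rceil,\quad b=\Bigl\lceil\frac p{KLd}\Bigr\rceil,\quad N=\lceil(1+\delta)\beta db\rceil,\quad n=(K+1)(N+1)L .$$

Then

$$n=(1+\delta+o(1))\,p\beta,\qquad N\ge\frac p{2\lambda^4},\qquad b\ge\frac p{\lambda^5}. \tag{12}$$

Divide the block into $K+1$ segments of $NL$ samples, each followed by $L$ zeros. For $1\le l\le L$, let $B_{jl}$ be the comb formed by the $N$ positions in segment $j$ which are congruent to $l$ modulo $L$. Let $W$ be the associated random isometry.

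The precoder has $KLdb\ge p$ columns. Surplus columns are deleted at the end, which preserves robustness. Divide its input $z$ into groups $z_1,\dots,z_K$, and each $z_j$ into $L$ parts $z_{jl}$ of $b$ words. Let $y_{jl}\in\mathbb C^b$ collect the heads of $z_{jl}$, and let $\tilde y_{jl}\in\mathbb C^{(d-1)b}$ collect the tails. With $z_0=z_{K+1}=0$, define

$$v_{jl}=\bigl(y_{jl}/\nu,\ \tilde y_{j-1,l},\ 0,\dots,0\bigr)\in\mathbb C^{B_{jl}},\qquad Pz=Wv .$$

Both $z\mapsto v$ and $W$ are isometries, so $P^HP=I$.

*Step 2: Small errors.* Call an error *small* if $\|z_j\|^2\le p^{1/10}$ for every $j$. Each column of $P$ is supported on one residue class modulo $L$, which is a comb because $L$ divides $n$. Hence (8) gives $\|h*Pz\|=1$ when $\|z\|=1$.

For any other small error, $\|v\|^2\ge2$, and $v$ has at most $dKp^{1/10}\le N^{1/3}/2L$ non-zero entries. By Lemma 6, with probability $1-o(1)$, all such errors satisfy $\|h*Pz\|\ge1$ for every unit channel.

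*Step 3: Large errors.* If an error is not small, let $j$ be the first index with $\|z_j\|^2>p^{1/10}$, and let $x$ be segment $j$ of $Pz$. The zeros between segments ensure that $\|h*Pz\|\ge\|h*x\|$.

Given $W$, the segment $x$ depends only on $z_{j-1}$ and the heads $y_{j1},\dots,y_{jL}$. By (10), there are at most $\exp(2\lambda p^{1/10})$ choices of $z_{j-1}$.

Put $k_l=\|y_{jl}\|^2$ and $k=\max_lk_l$. By (11), $k\ge p^{1/10}/(L\lambda^3)\ge p^{1/20}$. Also $\|x\|^2\le Lk+p^{1/10}\le2k^2$ and $\|v_{jl}\|^2\ge k_l/4\lambda^2$. Define

$$\psi(k)=\Psi\bigl(\ln(k/\lambda^5)\bigr).$$

Apply Lemma 8 with $R=2k$ and $t=N/\lambda^2$. For fixed $z_{j-1}$ and fixed heads, the probability that $\|h*x\|\le1$ for some unit channel is at most

$$k^{6L}\exp\Bigl(9N/\lambda^2-N\sum_l\psi(k_l)\Bigr).$$

From (3) and $L\le\lambda^3$,

$$\psi(k)\ge c\lambda^{-2}\ln k\qquad(k\ge p^{1/20}). \tag{13}$$

Hence $k^{6L}e^{-\delta N\psi(k)/3}\le e^{-c\delta N/\lambda}$. Sum over $j$, over $z_{j-1}$ and over the heads. The probability that some large error has $\|h*Pz\|<1$ for some unit channel is then at most

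$$K\exp\Bigl(2\lambda p^{1/10}+\frac{9N}{\lambda^2}-\frac{c\delta N}\lambda\Bigr)Z^L,\qquad Z=\sum_{y\in\mathcal E_{M^d}^b}e^{-(1-\delta/3)N\psi(\|y\|^2)}. \tag{14}$$

*Step 4: Counting heads.* Let $\mathcal N(k)$ be the number of $y\in\mathcal E_{M^d}^b$ with $\|y\|^2\le k$, and put $k_0=p/\lambda^{10}$. By (10), $\ln\mathcal N(k_0)\le2p/\lambda^9$.

For $k>k_0$, (10) and (12) give $\mathcal N(k)\le(k\lambda^{11}/p)^b$. If $q$ is finite then, because $M^d\ge\lambda$, also

$$\mathcal N(k)\le(2M^d)^{2b}=\exp\bigl((1+o(1))\,db\ln q\bigr).$$

Thus $\ln\mathcal N(k)\le(1+o(1))\,db\,u$, where $u=\min\{\ln(k\lambda^{11}/p),\ln q\}>0$. By the definition of $\beta$ and (2),

$$u\le\beta\,\Psi(\lambda+u)\le\beta\,\Psi\bigl(\ln(k\lambda^{11})\bigr)\le(1+o(1))\,\beta\,\psi(k).$$

Therefore, uniformly in $k>k_0$,

$$\ln\mathcal N(k)\le\frac{1+o(1)}{1+\delta}N\psi(k)\le\Bigl(1-\frac{2\delta}3\Bigr)N\psi(k).$$

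Squared norms are integers, so (13) gives

$$Z\le\mathcal N(k_0)+\sum_{k>k_0}e^{-\delta N\psi(k)/3}\le\mathcal N(k_0)+1.$$

It follows that $L\ln Z=O(p/\lambda^6)=O(N/\lambda^2)$, and the probability in (14) tends to zero. Together with Step 2, this shows that $P$ is distance robust with probability $1-o(1)$. Since $\delta$ is arbitrary, (12) proves the theorem for $L\le\lambda^3$.

*Step 5: Long channels.* Let $L>\lambda^3$, and put $m=\lceil L/\lfloor\lambda^3\rfloor\rceil$ and $L'=\lceil L/m\rceil$. Then $\lambda^3/3\le L'\le\lambda^3$ and $L\le mL'\le(1+o(1))L$.

Let $P'$ be distance robust for length $L'$, and form $P$ by inserting $m-1$ zero rows after each row of $P'$. If $h^{(i)}=(h_i,h_{i+m},\dots)$ are the polyphase components of $h$, then every error satisfies

$$\|h*Pz\|^2=\sum_{i=0}^{m-1}\|h^{(i)}*P'z\|^2\ge\sum_{i=0}^{m-1}\|h^{(i)}\|^2=\|h\|^2 .$$

Hence $n^*(p,L,q)\le m\,n^*(p,L',q)$. It now suffices to show that, for all $L\ge\lambda^3/3$,

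$$\frac\beta L=(4+o(1))\sup_{0<u\le\ln q}\frac u{(\lambda+u)^2}, \tag{15}$$

since this supremum does not involve $L$.

For $u\le4\lambda$, one has $\Psi(\lambda+u)=(1+o(1))(\lambda+u)^2/4L$. For $u>4\lambda$, (2) gives

$$\frac u{\Psi(\lambda+u)}\le\frac{5\lambda}{\Psi(5\lambda)}=\Bigl(\frac45+o(1)\Bigr)\frac L\lambda,$$

which is less than the value at $u=\lambda$. Such $u$ therefore affect neither the supremum in (1) nor that in (15). Finally, the choice $u=\ln4$ shows that the supremum in (1) exceeds one. This proves (15). □

The formula simplifies in the two extreme cases.

**Corollary 10.** *The following hold as $p\to\infty$, uniformly in $L$.*

*(a) For fixed finite $q$,*

$$n^*\sim p\max\Bigl\{1,\ \frac{4L\ln q}{\ln^2p}\Bigr\}.$$

*(b) For $q=\infty$, $n^*\sim p/\rho$. Here $\rho=1$ if $p\ge4^L$, and otherwise $\rho\in(0,1)$ is the solution of*

$$E(\rho):=\frac{(1+\rho)\ln(1+\rho)+(1-\rho)\ln(1-\rho)}\rho=\frac{\ln p}L .$$

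*In particular, $n^*\sim pL/\ln p$ if $L/\ln p\to\infty$.*

**Proof.** (a) By (2), $\beta\sim\max\{1,\ln q/\Psi(\lambda)\}$. If $L\ge\lambda^{3/2}$ then $\Psi(\lambda)\sim\lambda^2/4L$. Otherwise, by (3), both maxima equal one for large $p$.

(b) Let $0<\rho\le1$. Then $\beta\le1/\rho$ if and only if $\rho u-\Psi(u)\le\rho\lambda$ for all $u\ge0$. The supremum of the left side is $L\rho E(\rho)$. It is attained where $\tanh(u/2L)=\rho$, or approached as $u\to\infty$ if $\rho=1$. The condition is therefore $E(\rho)\le\lambda/L$. Since

$$E(\rho)=\sum_{k\ge1}\frac{\rho^{2k-1}}{k(2k-1)}$$

increases from $0$ to $\ln4$, and $E(\rho)\sim\rho$ at the origin, the result follows. □

**Remark.** For a fixed constellation, the rate $p/n^*$ tends to one precisely when $\ln p\ge(2-o(1))\sqrt{L\ln q}$. For all constellations at once, the corresponding condition is $\ln p\ge(1-o(1))L\ln4$. Under the MSE criterion the best rate is $1/L$ however long the block is.

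## 7. Zero padded precoders

For $q=\infty$ and long blocks, the least redundancy can be found exactly.

**Theorem 11.** *Let $q=\infty$. Then $n^*\ge p+L-1$ for all $p$ and $L$. There are absolute constants $C_0$ and $p_0$ such that:*

*(a) if $p\ge C_0L4^L$, equality holds and is attained by a $p\times p$ unitary matrix followed by $L-1$ zero rows;*

*(b) if $p_0\le p\le4^L/(50L)$, the inequality is strict.*

**Proof.** Some unit channel vanishes on $L-1$ of the $n$ sub-channels. If $n<p+L-1$, the map $z\mapsto h*Pz$ then has a non-trivial kernel. The symmetric convex set $\{z:\|h*Pz\|<1\}$ has infinite volume, so it contains an error by Minkowski's theorem. This proves the inequality.

(a) By increasing $C_0$, it may be assumed that $p$ is large and $L\le\lambda$. Let $n=p+L-1$, and split $\{0,\dots,p-1\}$ into its residue classes modulo $L$. These are combs, of sizes $N_l\in\{N,N+1\}$ where $N=\lfloor p/L\rfloor$. Take $P=W$. Because of the padding, cyclic and ordinary convolution agree.

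Errors with $\|z\|^2\le p^{1/10}$ are protected, with probability $1-o(1)$, by (8) and Lemma 6.

Errors with $\|z\|\ge R:=(2n)^L$ are always protected. This is clear if $H$ is constant. Otherwise, write $H$ as a product of fewer than $L$ factors $a_i+b_i\zeta$, and put $\mu_i=\max\{|a_i|,|b_i|\}$. Then $\prod_i2\mu_i\ge\|h\|_1\ge1$. By forward or backward substitution, convolution with $(a_i,b_i)$ multiplies the norm of a sequence of length at most $n$ by at least $\mu_i/n$. Hence $\|h*Pz\|\ge\|z\|/R$.

For the remaining errors, let $k_l$ be the energy of $z$ on comb $l$, and apply Lemma 8 with $t=N+1$. Both $(CLR)^{3L}$ and the number of possible vectors $(k_1,\dots,k_L)$ are $e^{O(\lambda^3)}$. The failure probability is therefore at most

$$e^{9N+O(\lambda^3)}\max_{k_1,\dots,k_L}\prod_lT_l,\qquad T_l=\#\{y\in\mathbb Z[\mathrm i]^{N_l}:\|y\|^2=k_l\}\;e^{-N_l\Psi(\ln k_l)},$$

where the maximum is subject to $\sum_lk_l>p^{1/10}$. By (10), (3) and (4),

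$$T_l\le\begin{cases}\exp(2\lambda p^{1/20}),&k_l\le p^{1/20},\\ (36e^{-c\lambda})^{N_l},&p^{1/20}<k_l\le N_l,\\ (36\cdot4^L/N_l)^{N_l},&k_l>N_l.\end{cases}$$

For large $C_0$, the last two bounds are at most $e^{-10N}$, and at least one $k_l$ exceeds $p^{1/20}$. The failure probability is thus at most $e^{-N+o(N)}$, which proves (a).

(b) Suppose $n^*=p+L-1$ with $p$ large. Let $\rho_1<1$ solve $E(\rho_1)=1$. If $L>\lambda$, then Corollary 10(b) and $E(\rho)\ge\rho$ give

$$n^*\ge(1-o(1))\,p\max\{1/\rho_1,\ L/\lambda\}>p+L .$$

This is a contradiction, so $L\le\lambda$.

Apply Lemma 4 with $\varepsilon=1$ and $m=p^L$. Put $u=\ln(12pm^2L)$, so that $2L\lambda\le u=O(\lambda^2)$. Since $1\le\gamma\le1+\lambda/p$, (3) and (4) yield

$$2\ln(m/2)\le\gamma\Psi(u)\le u-L\ln4+o(1).$$

Thus $p\ge(1-o(1))\,4^L/(48L)$, which proves (b). □

## 8. Summary

This paper determined, asymptotically in the number of source symbols, the block length needed for a linear precoder to preserve the minimum distance of square QAM over all unit energy channels of a given length. The lower bound came from a channel of nearly least mutual information. The upper bound came from interleaving randomly rotated copies of Manton's precoder. The $L$-fold expansion required under the MSE criterion is reduced by logarithmic factors, and for sufficiently long blocks it is replaced by $L-1$ padding zeros.

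The results have practical limits. The precoders are not explicit, and no efficient ML detector is supplied. Moreover, minimum distance governs the error rate of a fixed finite code as the noise tends to zero, and nothing is claimed about error rates at moderate SNR. The threshold in Theorem 11 is located only to within a factor of order $L^2$.
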